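# A Size–Accuracy Trade-off for Influence Trees of Specific Users in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—To answer influence maximization queries on specific users, Lee and Chung store for each target an influence tree, in which another user may appear in several copies. We ask how many copies are needed if the tree is to estimate the target's influence probability for every seed set. The shape and the probabilities of the tree may be chosen freely, and its worst multiplicative error is called its distortion. For $n$ users and at most $k$ seeds, $O(h\log n)$ copies per user give distortion $O(k/h+\log k)$. We prove that this is optimal up to logarithmic factors when $k\le 2^{\sqrt{\log n}}$, even among arbitrary data structures. For seed sets of unrestricted size, we prove that there exists a tree with $O(h\log^3 n)$ copies per user and distortion $O((n/h)^{1/3}\log^4 n)$. At near-linear size, this improves the exponent $1/2$ given by ellipsoidal approximation to $1/3$. We also show that distortion $n^{1/4-\epsilon}$ requires polynomially many copies per user in the worst case.

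**Index Terms**—Influence maximization, independent cascade model, influence trees, coverage functions, space lower bounds

## 1 Introduction

Viral marketing gives an item to a few seed users and relies on their recommendations to reach others. Influence maximization asks which seeds reach the most users [1]. Many items interest only part of a network, so Lee and Chung [2] introduced the IMAX query, which names the targets along with the number of seeds.

Their method prepares one tree for each possible target $v$. It keeps up to $h$ independent paths from each local influencer to $v$ and merges their common suffixes. A user on several paths can thus have several copies. The tree is built before the seeds are known, and it then stands in for the network whenever the influence probability of $v$ is needed. Lee and Chung use $h=5$. They support this choice with experiments and with the observation that most influence travels only one or two hops.

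Their particular tree can be inaccurate. For example, a user with many parallel weak paths to $v$ loses all but $h$ of them. However, a single tree edge with a suitable probability repairs this example. The real question therefore concerns the best possible tree. *How many copies of each user does an influence tree need in order to be accurate for all seed sets?*

**Our contributions.** Let $n$ be the number of users other than the target.

- For at most $k$ seeds and $k\le2^{\sqrt{\log n}}$, we show that the product of the number of copies and the distortion is $k$ in the worst case, up to logarithmic factors (Theorems 1 and 3). The lower bound applies to every data structure, and it holds in networks whose paths have at most two hops.
- For seed sets of any size, we show that $O(h\log^3n)$ copies suffice for distortion $O((n/h)^{1/3}\log^4n)$ (Theorem 2). Hence near-linear size allows distortion $n^{1/3}$, up to logarithmic factors. The best earlier bound we know at this size is about $\sqrt n$ [3]. The theorem holds for all weighted coverage functions. It is an existence result, and we do not claim polynomial preprocessing time.
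- We show that near-linear size cannot guarantee distortion $n^{1/4-\epsilon}$, and that any constant distortion requires size $n^{2-o(1)}$ for infinitely many $n$ (Theorem 4). We do not close the gap between $1/4$ and $1/3$.

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 constructs the trees, and Section 5 proves the lower bounds. Section 6 concludes.

## 2 Related Works

Chen et al. [4] approximate the influence on a node by an arborescence of maximum influence paths, in which every user appears at most once. Lee and Chung [2] add alternative paths, and with them copies. Neither work bounds the worst-case multiplicative error of the estimates.

Sampling gives estimates with guarantees. Borgs et al. [5] sample reverse reachable sets, Cohen et al. [6] store a reachability sketch for each user, and Sadeh et al. [7] bound the number of simulations needed. Theorem 1 adapts this standard approach to trees, and we include it as the benchmark for Theorem 3.

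The influence probability of a target is a coverage function of the seed set. Badanidiyuru et al. [8] give polynomial-size $(1+\epsilon)$-approximations of coverage functions. Hypergraph sparsification [9] reduces the number of covered elements to near-linear, but the description can remain quadratic. Goemans et al. [3] approximate every monotone submodular function within $O(\sqrt n\log n)$ using only $n$ numbers. The exponent $1/3$ also occurs in a lower bound of Balcan and Harvey [10]. That bound concerns general submodular functions and does not apply here.

For lower bounds, Liberty et al. [11] show that sampling is essentially optimal for estimating itemset frequencies with small additive error. Their result transfers to coverage functions by complementing the data. Kapralov et al. [12] use induced matchings to bound the size of $(1+\epsilon)$-approximate hypergraph cut sketches. These results concern distortion near one, whereas ours allow large distortion.

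Several of our tools have earlier sources. Hiding information in the edges of induced matchings follows [12], [13]. Our set systems are the designs of Nisan and Wigderson [14] and an averaged form of the weak designs of Raz et al. [15]. Theorem 4(b) uses graphs of Alon et al. [16], and the last count in Lemma 4 is related to their bounds on how many edges such graphs must miss. Lemma 3 describes a large set by a small subset, in the manner of Kleitman and Winston [17].

## 3 Problem Definition

A social network is a directed graph $G=(V,E)$ with a probability on each edge. We fix a target $v$, and put $U=V\setminus\{v\}$ and $n=|U|\ge2$. We write $\log$ for the logarithm to base two.

**Influence diffusion model.** We use the live-edge form of the independent cascade (IC) model [1]. Each edge is live independently with its probability, and the seeds influence the nodes that they reach along live edges. For $S\subseteq U$, let $f(S)$ be the probability that $S$ influences $v$. We abbreviate $f(\{u\})$ to $f(u)$.

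Let $(\Omega,\mu)$ be the product of the space of live-edge outcomes with the uniform distribution on $[0,1]$. The second factor lets us take, within any event, a subset of any smaller measure. Let $A_u$ be the event that $u$ reaches $v$, and let $A(S)=\bigcup_{u\in S}A_u$. Then

$$f(S)=\mu(A(S)).\tag{1}$$

Our upper bounds use only (1). Users with $f(u)=0$ are ignored in them.

**Definition 3.1 (Influence tree).** *An influence tree of $v$ is a finite rooted tree whose edges point toward the root and carry probabilities. The root is labeled $v$. Every other node is labeled with a user in $U$ and is called a copy of that user. The value of the tree at $S$ is the probability that its root is influenced, under the IC model, when all copies of users in $S$ are seeds. The size of the tree is its number of copies.*

The local influence trees of [2] are of this form. Unlike them, a general influence tree need not take its edges or probabilities from $G$. Its value is still computed by one pass from the leaves to the root.

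**Definition 3.2 (Distortion).** *A set function $g$ has $k$-distortion at most $D$ if there are $D_1,D_2\ge1$ with $D_1D_2\le D$ such that*

$$f(S)/D_1\le g(S)\le D_2f(S)\qquad\text{for all }S\subseteq U\text{ with }|S|\le k.$$

*When $k=n$, we simply say distortion.*

**Summaries.** Our lower bounds also cover arbitrary summaries. A summary is a bit string, from which a fixed decoder computes $g(S)$ without access to $G$. The running times of preprocessing and decoding are unrestricted.

**Relation to IMAX queries.** The objective of an IMAX query is the sum of the influence probabilities of its targets. The trees that we construct have $D_2=1$. One tree per node, each with $k$-distortion at most $D$, therefore estimates the objective within a factor $D$ for all target sets and all sets of at most $k$ seeds. Our lower bounds concern estimation. They do not restrict methods that select seeds without estimating every seed set.

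**TABLE 1. Notation**

| Symbol | Meaning |
|---|---|
| $f(S)$ | the influence probability of $v$ given seed set $S$ |
| $A_u$ | the event that $u$ reaches $v$ |
| $k$ | the largest allowed number of seeds |
| $h$ | the parameter controlling the number of copies |
| $D$ | the distortion |

## 4 Algorithms

### 4.1 Building Trees from Sampled Groups

A *group function* is given by a finite list of nonempty groups $B\subseteq U$ with weights $w_B>0$. Its value is

$$g(S)=\sum_{B:\,B\cap S\ne\emptyset}w_B.$$

The *frequency* of a user is the number of groups containing that user. Group functions are monotone, and a sum of group functions is a group function. We say that $g$ is *on* $U'$ if all its groups lie in $U'$.

**Lemma 1.** *Suppose that a group function satisfies $c_1f(S)\le g(S)\le c_2f(S)$ whenever $|S|\le k$, where $0<c_1\le c_2$. Then there is an influence tree of depth at most two with $k$-distortion at most $2c_2/c_1$ and $D_2=1$. The number of copies of each user equals that user's frequency.*

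**Proof.** Divide the weights by $c_2$, so that $g(S)\le f(S)\le1$. For each group $B$, attach a copy of one member to the root with probability $1-e^{-w_B}$. Attach copies of the other members to that copy with probability one. The value of the tree is $1-e^{-g(S)}$, which lies between $g(S)/2$ and $g(S)$. □

**Lemma 2 (Sampling Lemma).** *Let $U'\subseteq U$ and $\delta>0$. For $u\in U'$, let $y_u:\Omega\to[0,1]$ be measurable, and put*

$$F(S)=\int\min\Big(1,\sum_{u\in S}y_u\Big)\,d\mu.$$

*For each nonempty $S\subseteq U'$, fix an arbitrary set $\mathrm{cl}(S)\subseteq U'$. There is a group function $g$ on $U'$ such that, for all nonempty $S\subseteq U'$,*

$$F(S)/4-\delta|S|\le g(S)\le2F(S)+\delta|S|,\tag{2}$$

$$g(\mathrm{cl}(S))\le2F(\mathrm{cl}(S))+\delta|S|.\tag{3}$$

*The frequency of $u$ is at most $(4\ln n)(1+2F(\{u\})/\delta)$.*

**Proof.** Let $\rho=(4\ln n)/\delta$. Draw a Poisson number of independent points from $\mu$, with mean $\rho$. For each point $x$, form a group of weight $1/\rho$ that contains each $u$ independently with probability $y_u(x)$. Discard empty groups.

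For fixed $S$, the variable $\rho g(S)$ is Poisson with mean

$$\rho\int\Big(1-\prod_{u\in S}(1-y_u)\Big)d\mu\ \in\ [\rho F(S)/2,\ \rho F(S)].$$

If $N$ is Poisson with mean $\nu$, Markov's inequality for $e^N$ and $e^{-N}$ gives

$$\Pr[N\ge2\nu+s]\le e^{-s},\qquad\Pr[N\le\nu/2-s]\le e^{-s}.$$

Take $s=\rho\delta|S|=4|S|\ln n$. The probability that any inequality in (2) or (3) fails is at most $3\sum_{j\ge1}n^jn^{-4j}\le3/7$. Fix an outcome in which none fails. The frequency of $u$ is $\rho g(\{u\})$, so its bound follows from (2). □

For $i\ge0$, let $\tau_i=2^{-i}$ and $V_i=\{u:\tau_i/2<f(u)\le\tau_i\}$. Let $g_0$ be the group function whose groups are the nonempty $V_i$, with weights $\tau_i$. Summing a geometric series gives, for nonempty $S$,

$$\max_{u\in S}f(u)\le g_0(S)\le4f(S).\tag{4}$$

**Theorem 1.** *For every network, target, and integers $k\ge2$ and $h\ge1$, there is an influence tree with $O(h\log n)$ copies of each user and $k$-distortion $O(k/h+\log k)$.*

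**Proof.** Apply Lemma 2 to each nonempty $V_i$ with $y_u=\mathbf 1_{A_u}$ and $\delta=\tau_i/h$. Then $F=f$, and all frequencies are $O(h\log n)$. Let $g$ be the sum of the resulting functions and $(k/h)g_0$.

For $|S|\le k$, the additive errors in (2) total at most $(k/h)g_0(S)$. By subadditivity of $f$ and (4),

$$f(S)/4\le g(S)\le2\sum_if(S\cap V_i)+(8k/h)f(S).$$

If $i_0$ is the least index with $S\cap V_{i_0}\ne\emptyset$, then $\tau_{i_0}<2f(S)$. Thus $f(S\cap V_{i_0+j})\le\min(1,2k2^{-j})f(S)$, and the sum is $O(\log k)f(S)$. Lemma 1 completes the proof. □

### 4.2 Handling Seed Sets of Any Size

For $k=n$ and constant $h$, Theorem 1 gives only distortion $O(n)$. The obstacle is that a large seed set can meet many sampled groups while having little true influence. We first show how to prevent this when no point of $\Omega$ is used too often. We then select parts of the events $A_u$ that meet this condition and still reveal a large influence.

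Throughout this section, $1\le h\le n$ is an integer and $\Delta=\max(2,\lceil(n/h)^{1/3}\rceil)$. Hence

$$n\le h\Delta^3.\tag{5}$$

#### 4.2.1 Preventing Overestimation

**Lemma 3.** *Let $M>0$. For $u\in U'$, let $y_u:\Omega\to[0,1]$ be measurable, vanish outside $A_u$, and satisfy $M\le\int y_u\,d\mu\le2M$. Suppose that $\sum_uy_u\le h\Delta^2$ everywhere. Put*

$$\Phi(S)=\int\min\Big(\Delta,\sum_{u\in S}y_u\Big)d\mu.$$

*There is a group function $g$ on $U'$, with frequencies $O(h\log n)$, such that every $S\subseteq U'$ satisfies*

$$\frac1\Delta\left(\frac{\Phi(S)}4-\frac{|S|M}{64h}\right)\le g(S)\le7f(S).$$

**Proof.** Let $\eta=M/(h\Delta)\le M/2$, and define

$$\mathrm{cl}(S)=\{u\in U':\mu(A_u\setminus A(S))\le\eta\}.$$

Apply Lemma 2 to the functions $y_u/\Delta$ with $\delta=\eta/64$. Then $F=\Phi/\Delta$, which gives the lower bound. Also $F(\{u\})/\delta\le128h$, which bounds the frequencies.

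For the upper bound, let $S$ be nonempty. Start with $S_0=\emptyset$, and add users of $S$ to it as long as one of them increases $f(S_0)$ by more than $\eta$. At the end, $S_0$ is nonempty, $\eta|S_0|\le f(S_0)$, and $S\subseteq C$, where $C=\mathrm{cl}(S_0)$.

Each $u\in C$ has $\int_{A(S_0)}y_u\,d\mu\ge M-\eta\ge M/2$. Summing over $C$ gives $|C|M/2\le h\Delta^2f(S_0)$. Splitting the integral for $F(C)$ into the parts inside and outside $A(S_0)$, we obtain

$$F(C)\le f(S_0)+|C|\eta/\Delta\le3f(S_0).$$

Now (3) gives $g(S)\le g(C)\le6f(S_0)+\delta|S_0|\le7f(S)$. □

#### 4.2.2 Selecting Two Parts per User

Call a set $C$ of users *$W$-separated* if there are pairwise disjoint sets of measure $W$, one inside $A_u$ for each $u\in C$. We call these sets *witnesses*. Every subset of a $W$-separated set is $W$-separated.

Fix $W>0$, an integer $1\le r\le n$, and a set $U'$ of users with $f(u)<rW/\Delta$. Algorithm 1 gives each user in $U'$ a part $P_u\subseteq A_u$, and gives some of them a second part $Q_u\subseteq A_u$.

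A user is *rich* if $\mu(P_u)=hW$, and *poor* otherwise. For a set $C$ of rich users, let $K(C)$ be the set of points lying in more than $h\Delta$ of the parts $P_u$ with $u\in C$. We call $C$ *crowded* if

$$\mu(P_u\cap K(C))\ge hW/2\qquad\text{for every }u\in C.$$

**Algorithm 1.** selectParts$(U',W,r)$

1. Set $\lambda=\lceil n\min(h/r,\,1/\Delta)\rceil$.
2. Process the users $u\in U'$ in any order. Consider the points of $A_u$ that lie in fewer than $\lambda$ previously chosen parts. If they have measure at least $hW$, let $P_u$ be a subset of them of measure $hW$. Otherwise, let $P_u$ consist of all of them.
3. Choose a maximal family $C_1,\dots,C_J$ of pairwise disjoint sets of rich users, each of which is crowded, is $W$-separated, and has at least $r$ members.
4. Fix witnesses $Q_u$, $u\in C_j$, for each $C_j$. Call the users in these sets *marked*.

**Lemma 4.** *For $W$, $r$ and $U'$ as above, there is a group function $g$ on $U'$, with frequencies $O(h\log n)$, such that:*

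*(a) $g(S)=O(\log 2h)\,f(S)$ for every $S\subseteq U'$;*

*(b) $g(S)\ge rW/(64\Delta)$ for every $W$-separated $S\subseteq U'$ with $|S|\ge7r$.*

**Proof.** Run Algorithm 1. Every point lies in at most $\lambda$ parts $P_u$, and $\lambda\le\lceil n/\Delta\rceil\le h\Delta^2$ by (5).

Let $Z$ be the set of points that lie in exactly $\lambda$ of these parts. Since $\mu(P_u)\le rW\min(h/r,1/\Delta)$, we have $\lambda\mu(Z)\le\sum_u\mu(P_u)\le\lambda rW$. Together with line 2, this gives

$$\mu(Z)\le rW,\qquad A_u\setminus Z\subseteq P_u\ \text{ for every poor }u.\tag{6}$$

If a rich user exists, then $hW<rW/\Delta$, so $r>h\Delta$. In that case,

$$\lambda\le2hn/r,\qquad J\le n/r\le\Delta^2.\tag{7}$$

The witnesses within each $C_j$ are disjoint, so every point lies in at most $\Delta^2$ parts $Q_u$.

We can therefore apply Lemma 3 to each of the following families:

1. for each $M\in\{W/2,W,2W,\dots\}$ with $M<hW$, the poor users with $M\le\mu(P_u)<2M$, using $y_u=\mathbf1_{P_u}$;
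2. the rich users, using $y_u=\mathbf1_{P_u}/h$ and $M=W$;
3. the marked users, using $y_u=\mathbf1_{Q_u}$ and $M=W$.

Let $g$ be the sum of the resulting functions. There are $O(\log2h)$ families, and each user belongs to at most two. This proves (a) and the frequency bound.

In every family $M\le hW$. Hence, for a subset $S'$ of a family, that family's function is at least

$$\frac1\Delta\left(\frac{\Phi(S')}4-\frac{|S'|W}{64}\right).\tag{8}$$

Write $\Phi_P$ and $\Phi_Q$ for the function $\Phi$ of the rich and the marked family, respectively. A set $S$ as in (b) falls into one of three cases.

*Case 1: $S$ contains $4r$ poor users.* Take witnesses for $S$. They are disjoint, so by (6) at most $2r$ of them meet $Z$ in measure more than $W/2$. Thus at least $2r$ poor users keep at least $W/2$ of their witness inside $P_u$, and each of them belongs to a family of the first kind. If $S'$ is the set of these users in one family, then $\Phi(S')\ge|S'|W/2$. Summing (8) over the families gives $g(S)\ge14rW/(64\Delta)$.

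*Case 2: $S$ contains a set $S'$ of $2r$ unmarked rich users.* By the maximality in line 3, no $C\subseteq S'$ with $|C|\ge r$ is crowded. Such a set $C$ therefore has a member $u$ with $\mu(P_u\setminus K(C))>hW/2$. Outside $K(C)$, the sum defining $\Phi_P(C)$ is at most $\Delta$. Hence removing $u$ decreases $\Phi_P(C)$ by more than $W/2$.

Starting from $S'$, we can make $r$ such removals. Thus $\Phi_P(S')\ge rW/2$, and (8) gives $g(S)\ge6rW/(64\Delta)$.

*Case 3: $S$ contains a set $S'$ of $r$ marked users.* If $\Phi_P(S')$ or $\Phi_Q(S')$ is at least $rW/8$, then (8) proves (b). Suppose that both are smaller.

Let $X=K(S')$, and let $Y$ be the set of points lying in more than $\Delta$ of the parts $Q_u$ with $u\in S'$. By the definitions of $\Phi_P$ and $\Phi_Q$,

$$\mu(X),\mu(Y)<\frac{rW}{8\Delta},\qquad\sum_{u\in S'}\mu(P_u\setminus X)<\frac{hrW}8,\qquad\sum_{u\in S'}\mu(Q_u\setminus Y)<\frac{rW}8.\tag{9}$$

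For $u\in S'\cap C_j$, consider the rectangle

$$R_u=(P_u\cap K(C_j))\times Q_u\subseteq\Omega\times\Omega.$$

Each $C_j$ is crowded, so the measures of these $r$ rectangles sum to at least $rhW^2/2$. The part of $R_u$ outside $X\times Y$ has measure at most $W\mu(P_u\setminus X)+hW\mu(Q_u\setminus Y)$. By (9), the measures of the parts inside $X\times Y$ therefore sum to more than $rhW^2/4$.

We now bound how many rectangles contain a given pair $(x,y)$. The point $x$ lies in at most $\lambda$ parts $P_u$, and the sets $C_j$ are disjoint. By (7), $x\in K(C_j)$ holds for at most $\lambda/(h\Delta)\le2n/(r\Delta)$ indices $j$. For each such $j$, at most one $u\in C_j$ has $y\in Q_u$. So $(x,y)$ lies in at most $2n/(r\Delta)$ rectangles, and

$$\frac{rhW^2}4<\frac{2n}{r\Delta}\left(\frac{rW}{8\Delta}\right)^2=\frac{rW^2n}{32\Delta^3}\le\frac{rhW^2}{32}.$$

This contradiction completes the proof. □

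#### 4.2.3 Combining the Scales

**Theorem 2.** *For every network, target, and integer $1\le h\le n$, there exists an influence tree of depth at most two with $O(h\log^3n)$ copies of each user and distortion*

$$O\big((n/h)^{1/3}\log^3n\,\log2h\big).$$

*In particular, $O(\log^3n)$ copies suffice for distortion $O(n^{1/3}\log^3n)$.*

**Proof.** For $W\in\{1,1/2,1/4,\dots\}$ and $r\in\{1,2,4,\dots\}$ with $r\le n$, let

$$U_{W,r}=\{u:W\le f(u)<rW/\Delta\}.$$

Each user lies in $O(\log^2n)$ of these sets. Apply Lemma 4 to every nonempty one, and let $g$ be the sum of the resulting functions and $g_0$. The frequencies of $g$ are $O(h\log^3n)$.

*Upper bound.* The value $f(S\cap U_{W,r})$ is zero if $W>f(S)$, and it is always at most $\min(f(S),n^2W)$. For fixed $r$, these values sum to $O(\log n)f(S)$. By Lemma 4(a) and (4),

$$g(S)=O(\log^2n\,\log2h)\,f(S).$$

*Lower bound.* Suppose that $f(S)>0$. Order $S$ greedily by marginal gain in $f$. The gains satisfy $\gamma_1\ge\gamma_2\ge\cdots$ and sum to $f(S)$. Hence some $j$ has

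$$j\gamma_j\ge f(S)/(1+\ln n).$$

If $j<7$, then (4) gives $g(S)\ge\gamma_1\ge j\gamma_j/7$.

Otherwise, choose powers of two with $W\le\gamma_j<2W$ and $7r\le j<14r$. Then $rW>j\gamma_j/28$. The first $j$ users are $W$-separated, because the parts of $\Omega$ that they newly cover are disjoint. If one of them has $f(u)\ge rW/\Delta$, then $g(S)\ge rW/\Delta$ by (4). If none does, they all lie in $U_{W,r}$, and Lemma 4(b) gives $g(S)\ge rW/(64\Delta)$.

In every case, $g(S)\ge f(S)/(1792\,\Delta(1+\ln n))$. Since $\Delta=O((n/h)^{1/3})$, Lemma 1 completes the proof. □

## 5 Lower Bounds

We construct many two-hop networks of which only a small fraction can share an estimator. A summary must then be long enough to tell them apart.

### 5.1 Hard Networks

A *pattern* is a bipartite graph between *sources* and *relays* whose edge set $E^*$ is partitioned into matchings $M_i$. Let $a_i$ be the number of relays joined to the sources of $M_i$ by edges outside $M_i$.

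**Lemma 5.** *Let $1\le D\le n$. Suppose that a pattern has at most $n$ vertices, each $M_i$ has at most $k$ edges, $|E^*|\ge100$ is even, and*

$$32D\sum_ia_i\le|E^*|.\tag{10}$$

*Then, in the worst case over networks with $n$ users and a target, $k$-distortion $D$ requires summaries of $\Omega(|E^*|)$ bits and influence trees of size $\Omega(|E^*|/\log n)$. The hard networks have no path of more than two hops.*

**Proof.** Let $m$ be the number of relays. For each $H\subseteq E^*$ with $|H|=|E^*|/2$, build a network as follows. Direct the edges of $H$ from sources to relays, with probability one. Join every relay to $v$ with probability $1/m$. Add isolated users until there are $n$ users.

Let $f_H$ be the influence probability in this network. If a set $S$ of sources has $N_H(S)$ neighbors in $H$, then $f_H(S)=1-(1-1/m)^{N_H(S)}$. Thus

$$N_H(S)/(2m)\le f_H(S)\le N_H(S)/m.\tag{11}$$

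Fix a function $g$, and consider all $H$ for which it has $k$-distortion at most $2D$. Fix the factors of Definition 3.2 for each of them, and let $H_0$ have the largest $D_1$. On sets of size at most $k$, each such $H$ satisfies

$$f_H\le D_1(H)\,g\le D_1(H_0)\,g\le2Df_{H_0}.$$

Let $S$ be the set of sources of $M_i\cap(H\setminus H_0)$. Then $N_H(S)\ge|S|$. No edge of $H_0$ at $S$ belongs to $M_i$, so $N_{H_0}(S)\le a_i$. Now (11) gives $|S|\le4Da_i$.

Summing over $i$ and using (10), we get $|H\setminus H_0|\le|E^*|/8$. Since $|H|=|H_0|$, the two sets differ in at most $|E^*|/4$ edges. By the entropy bound for Hamming balls, $g$ serves at most $2^{0.82|E^*|}$ networks. There are at least $2^{|E^*|}/(|E^*|+1)$ networks, so at least $2^{|E^*|/10}$ different functions are needed. This proves the bound for summaries, even with distortion $2D$.

Next, suppose that each network has a tree of size at most $s$ with $k$-distortion at most $D$. We may assume $s\le n^2$. Every nonzero value of $f_H$ is at least $1/n$, so every nonzero value of its tree on at most $k$ seeds is at least $1/n^2$.

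Round each probability in the tree down to a multiple of $1/(2n^4)$. Coupling the two trees edge by edge shows that each value decreases by at most $s/(2n^4)\le1/(2n^2)$. The rounded tree therefore has $k$-distortion at most $2D$. It is described by a parent, a label and a probability for each copy, which take $O(s\log n)$ bits in total. Hence $s=\Omega(|E^*|/\log n)$. □

**Patterns from designs.** Let $X_1,\dots,X_t$ be $\ell$-element subsets of $\{1,\dots,d\}$, where $d\ge2\ell$ and $t\le2^\ell$. The sources are the strings $u\in\{0,1\}^d$. The relays are the pairs $(a,z)$ with $1\le a\le t$ and $z\in\{0,1\}^{X_a}$. Join $u$ to $(a,u|_{X_a})$ for every $a$. This graph has at most $2^{d+1}$ vertices and exactly $t2^d$ edges.

Fix an index $a$ and the bits outside $X_a$. The $2^\ell$ sources with these bits are joined to distinct relays of index $a$, and we take these edges as one matching. These matchings partition the edges. For $b\ne a$, the same sources reach exactly $2^{|X_a\cap X_b|}$ relays of index $b$. Thus (10) becomes

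$$32D\sum_{a\ne b}2^{|X_a\cap X_b|}\le t2^\ell,\tag{12}$$

where the sum is over ordered pairs.

We choose the sets at random. Take $\ell$ disjoint blocks of $q$ coordinates, and let each $X_a$ contain one independent uniform coordinate from each block. For $a\ne b$, the size $|X_a\cap X_b|$ is then binomial with parameters $\ell$ and $1/q$.

### 5.2 Resulting Bounds

**Theorem 3.** *Let $2k^2\le n$, let $\beta=\exp(3\log^2k/\log n)$, and let $1\le D\le k/(64\beta)$. In the worst case, $k$-distortion $D$ requires summaries of $\Omega(nk/(\beta D))$ bits and influence trees of size $\Omega(nk/(\beta D\log n))$.*

**Proof.** The hypotheses imply $k\ge64$. Put

$$\ell=\lfloor\log k\rfloor,\quad d=\lfloor\log n\rfloor-1,\quad q=\lfloor d/\ell\rfloor,\quad t=\lfloor k/(64\beta D)\rfloor.$$

Then $d\ge2\ell$, $d\ge(\log n)/2$, $q\ge2d/(3\ell)$ and $1\le t\le2^\ell$. For $a\ne b$,

$$\mathbb E\,2^{|X_a\cap X_b|}=(1+1/q)^\ell\le e^{\ell/q}\le\beta.$$

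For some choice of the sets, the left side of (12) is therefore at most $32Dt^2\beta\le tk/2\le t2^\ell$. Lemma 5 applies with $|E^*|=t2^d=\Omega(nk/(\beta D))$. □

If $k\le2^{\sqrt{\log n}}$, then $\beta\le e^3$. Suppose also that $D$ lies between a sufficiently large multiple of $\log k$ and a sufficiently small multiple of $k$. Theorems 1 and 3 then place the worst-case number of copies per user between

$$\Omega\!\left(\frac{k}{D\log n}\right)\qquad\text{and}\qquad O\!\left(\frac{k\log n}{D}\right).$$

For any $k=n^{o(1)}$, the additional loss is only $\beta=k^{o(1)}$.

In the hard networks, a tree made from $h$ paths per user has size at most $2hn$. Theorem 3 therefore also bounds the parameter $h$ of [2] from below, however the paths are selected and however their probabilities are adjusted. Short paths alone do not guarantee a small error.

**Theorem 4.** *(a) Fix $0<\epsilon<1/4$. For all sufficiently large $n$, distortion $n^{1/4-\epsilon}$ requires, in the worst case, summaries of $\Omega(n^{1+\epsilon^2/2})$ bits and trees of size $\Omega(n^{1+\epsilon^2/2}/\log n)$. This holds even with at most $\sqrt n$ seeds.*

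*(b) Fix $D\ge1$. Along an infinite sequence of values of $n$, distortion $D$ requires, in the worst case, summaries of $n^{2-o(1)}$ bits and trees of size $n^{2-o(1)}$.*

**Proof.** (a) Take $\ell=\lfloor(\log n-1)/2\rfloor$, $d=2\ell$, $q=2$ and $t=\lfloor2^{\epsilon^2\ell}\rfloor$. By Hoeffding's inequality, a given intersection exceeds $(1/2+\epsilon)\ell$ with probability at most $e^{-2\epsilon^2\ell}<t^{-2}$. So we can choose the sets with no such intersection. Then (12) holds provided that

$$32D\le2^{(1/2-\epsilon-\epsilon^2)\ell}=\Theta\big(n^{1/4-(\epsilon+\epsilon^2)/2}\big).$$

This is true for $D=n^{1/4-\epsilon}$ and large $n$. Each matching has $2^\ell\le\sqrt n$ edges, and $|E^*|=\Theta(n^{1+\epsilon^2/2})$. Lemma 5 gives the claim.

(b) Alon, Moitra and Sudakov [16] prove the following. For arbitrarily large $N$, there is a graph $\Gamma$ with $N$ vertices and $\binom N2-o(N^2)$ edges whose edges can be partitioned into induced matchings, each of size $N^{1-o(1)}$.

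Take these induced matchings as sources and the vertices of $\Gamma$ as relays. Join each induced matching $I$ to the vertices that it covers. The resulting graph has $n=N^{1+o(1)}$ vertices and $2|E(\Gamma)|=(1-o(1))N^2$ edges.

For each vertex $i$ of $\Gamma$, let $M_i=\{(I,x):\{i,x\}\in I\}$. These sets are matchings, and they partition the edges. Since $I$ is induced, every other edge at a source $I$ of $M_i$ ends at $i$ or at a non-neighbor of $i$. Thus $a_i\le N-\deg_\Gamma(i)$, and $\sum_ia_i=o(N^2)$. Condition (10) holds for large $N$, and Lemma 5 applies with $k=n$. □

## 6 Conclusions

We studied how accurately an influence tree can replace a network for one target. For at most $k\le2^{\sqrt{\log n}}$ seeds, distortion $D$ takes about $k/D$ copies per user in the worst case, and no other summary saves more than logarithmic factors. For unrestricted seed sets, about $1+n/D^3$ copies suffice, again up to logarithmic factors. At near-linear size, the best distortion exponent lies between $1/4$ and $1/3$.

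Two questions remain. The first is the exact value of this exponent. The second is whether the trees of Theorem 2 can be built in polynomial time, since we know no efficient way to find the crowded sets in line 3 of Algorithm 1.
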